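\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\sgn}{sgn}

\title{A joint characterization of entrywise aggregation rules and ranking methods by group consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of fixed size merges its pairwise comparison matrices entry by entry, keeps unanimous entries unchanged, and ranks at least three alternatives by an anonymous and responsive method. We determine when such a procedure preserves group consensus, with no further assumption on the aggregation rule. Aggregation invariance (the strong Pareto principle) holds if and only if the rule is a quasi-arithmetic mean with positive weights and the alternatives are ranked by the row means with the same generator. For continuous ranking methods, requiring only the preservation of unanimous weak preferences admits zero weights and dictatorships, and nothing else. Hence, with at least four alternatives, dictatorships are the only such rules that preserve consensus under the eigenvector method. Among the non-dictatorial solutions, one ordinal axiom on the ranking method singles out both the weighted geometric mean and the row geometric mean ranking.

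\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\noindent \textbf{\emph{MSC} class}: 39B22, 90B50, 91B14
\end{abstract}

\section{Introduction} \label{Sec1}

A group that works with pairwise comparison matrices \citep{Saaty1980} has two choices to make. It needs a rule to merge the individual matrices, and a method to rank the alternatives on the basis of a matrix. The two should fit together: if the method puts alternative $i$ at least as high as $j$ for every member, it should do so for the group.

The most common combination, the entrywise geometric mean followed by the eigenvector method, fails this test. The violation of the Pareto principle was raised by \citet{RamanathanGanesh1994}, and its interpretation was debated by \citet{VanDenHonertLootsma1997}. \citet{PerezMokotoff2016} showed that even a unanimous winner may lose, and \citet{Csato2017} traced the failure to right-left asymmetry; see \citet{BozokiCsato2026} for a recent survey. On the positive side, \citet{SaatyVargas2012} argued that ratio judgements offer a way around the impossibility theorem of \citet{Arrow1950}. \citet{Csato2018} proved that, under geometric mean aggregation, the row geometric mean ranking is the only anonymous, responsive and aggregation invariant ranking method.

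The last result is our starting point. It takes the geometric mean as given, on the authority of \citet{AczelSaaty1983}, who in turn postulate a separable functional form and homogeneity. A supporter of the eigenvector method could therefore blame the aggregation rule and look for another one. This raises a more basic question: \emph{which ranking methods can preserve group consensus under any entrywise rule at all, and under which rules?}

We answer it for anonymous and responsive methods, $n \geq 3$ alternatives and any fixed number $m \geq 2$ of decision makers. The rule is only required to work entry by entry and to respect unanimous entries. It may be discontinuous or non-monotonic, treat the decision makers unequally, and use a different function for each pair of alternatives.
\begin{itemize}
\item Aggregation invariance forces the rule to be a weighted quasi-arithmetic mean, and the method to rank by the row means with the same generator (Theorem~\ref{Theo61}). No continuity is assumed on either side. Thus the separability postulated by \citet{AczelSaaty1983} becomes a conclusion.
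\item If the method is continuous and only unanimous weak preferences have to be preserved, then either the same conclusion holds, with zero weights allowed, or the rule is a dictatorship (Theorem~\ref{Theo62}). For the eigenvector method with $n \geq 4$, only dictatorships remain (Corollary~\ref{Cor62}).
\item Among the non-dictatorial solutions, only the row geometric mean ranking, combined with a weighted geometric mean, leaves the order of two alternatives unchanged when a third one is rescaled (Corollary~\ref{Cor61}). No mean appears in the assumptions of this characterization.
\end{itemize}

Several ideas come from elsewhere. It is classical that consistent aggregation along the two directions of an array leads to additivity \citep{Gorman1968, Maksa1999, MonginPivato2015}. These results assume continuity together with strict monotonicity or essentiality conditions, which are not available here: responsiveness concerns a single entry of the matrix. Studying a rule through its compositions with itself is familiar from the algebraic theory of aggregation \citep{RubinsteinFishburn1986, SzegedyXu2015}. Our main new step is a short identity (Lemma~\ref{Lemma42}) showing that one such composition cancels opposite judgements, even if the rule itself has no symmetry. It leads to the bisymmetry equation of \citet{Aczel1948}, whose reflexive and strictly increasing solutions are automatically continuous \citep{BuraiKissSzokol2021, KissOkamura2026}. The final passage from cycles to arbitrary matrices is in the spirit of \citet{Young1974} and \citet{Csato2018}.

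Section~\ref{Sec2} sets up the model, and Section~\ref{Sec3} lists the axioms. Their implications are derived in Section~\ref{Sec4}. Section~\ref{Sec5} examines the row mean and eigenvector rankings. The main results are in Section~\ref{Sec6}, and Section~\ref{Sec7} concludes.

\section{Preliminaries} \label{Sec2}

Let $N = \{1,\dots,n\}$ be the set of alternatives and $M = \{1,\dots,m\}$ the set of decision makers. The numbers $n \geq 3$ and $m \geq 2$ are fixed throughout. The set of positive reals is denoted by $\R_+$.

\begin{definition}
\emph{Pairwise comparison matrix}: A matrix $\A = [a_{ij}] \in \R_+^{n \times n}$ with $a_{ij}a_{ji} = 1$ for all $i,j \in N$. It is \emph{consistent} if $a_{ik} = a_{ij}a_{jk}$ for all $i,j,k \in N$.
\end{definition}

\begin{definition}
\emph{Ranking method}: A mapping $g$ that associates a complete and transitive relation $\succeq^g_{\A}$ on $N$ with each pairwise comparison matrix $\A$. Its asymmetric and symmetric parts are $\succ^g_{\A}$ and $\sim^g_{\A}$.
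\end{definition}

\begin{definition} \label{DefRule}
\emph{Aggregation rule}: A family $F$ of functions $F_{ij}: \R_+^m \to \R_+$, $i \neq j$, such that
\[
F_{ji}(1/a_1,\dots,1/a_m) = 1/F_{ij}(a_1,\dots,a_m) \qquad \text{and} \qquad F_{ij}(a,\dots,a) = a.
\]
The \emph{aggregate} of $\A^{(1)},\dots,\A^{(m)}$ is the pairwise comparison matrix with off-diagonal entries $F_{ij}\bigl(a^{(1)}_{ij},\dots,a^{(m)}_{ij}\bigr)$. The rule is a \emph{dictatorship} if there is a $d \in M$ such that the aggregate is always $\A^{(d)}$.
\end{definition}

The first identity says only that the aggregate is reciprocal.

\begin{definition}
\emph{Generator}: A continuous and strictly increasing function $u: \R_+ \to \R$ with $u(1/a) = -u(a)$ for all $a \in \R_+$.
\end{definition}

\begin{definition}
\emph{Weighted quasi-arithmetic mean}: For a generator $u$ and weights $\lambda_1,\dots,\lambda_m \geq 0$ with sum $1$, the aggregation rule $F^{u,\lambda}$ given by
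\[
F^{u,\lambda}_{ij}(a_1,\dots,a_m) = u^{-1}\Bigl( \sum_{\ell \in M} \lambda_\ell\, u(a_\ell) \Bigr) \quad \text{for all } i \neq j.
\]
\end{definition}

\begin{definition}
\emph{Row quasi-arithmetic mean ranking}: For a generator $u$, the ranking method $g^u$ that puts $i$ at least as high as $j$ if and only if $\sum_{k \in N} u(a_{ik}) \geq \sum_{k \in N} u(a_{jk})$.
\end{definition}

The generator $u = \log$ gives the weighted geometric mean and the \emph{row geometric mean ranking} \citep{CrawfordWilliams1985}. The generator $u(a) = (a-1)/(a+1)$ amounts to averaging the winning probabilities $a_{ij}/(1+a_{ij})$ and ranking by their row sums. The \emph{eigenvector ranking method} orders the alternatives by the coordinates of the positive right eigenvector of $\A$ \citep{Saaty1980}.

\section{Axioms} \label{Sec3}

The first four axioms concern a ranking method $g$ alone.

\begin{axiom}
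\emph{Anonymity} ($ANO$): If $\sigma$ is a permutation of $N$ and $a'_{\sigma(i)\sigma(j)} = a_{ij}$ for all $i,j$, then $i \succeq^g_{\A} j \iff \sigma(i) \succeq^g_{\A'} \sigma(j)$.
\end{axiom}

\begin{axiom}
\emph{Responsiveness} ($RES$): If $\A'$ is obtained from $\A$ by increasing $a_{ij}$, $i \neq j$, and decreasing $a_{ji}$ accordingly, then $i \succeq^g_{\A} j$ implies $i \succ^g_{\A'} j$.
\end{axiom}

Both are taken from \citet{Csato2018}. Anonymity refers to the alternatives and says nothing about the decision makers.

\begin{axiom}
\emph{Continuity} ($CON$): For all $i,j \in N$, the set $\{\A : i \succ^g_{\A} j\}$ is open in the set of pairwise comparison matrices.
\end{axiom}

Any method that ranks by weights depending continuously on the matrix satisfies $CON$.

\begin{axiom}
\emph{Independence of row multiplication} ($IRM$): If the off-diagonal entries of row $k$ are multiplied, and those of column $k$ are divided, by the same positive number, then the relative ranking of any two alternatives other than $k$ does not change.
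\end{axiom}

This is an ordinal consequence of invariance to row multiplication \citep{Csato2017}, and it holds for both the eigenvector and the row geometric mean rankings. It is used only in Corollary~\ref{Cor61}.

The last two axioms concern a pair $(F,g)$. In both, $\mathbf{B}$ is the aggregate under $F$ of arbitrary pairwise comparison matrices $\A^{(1)},\dots,\A^{(m)}$.

\begin{axiom}
\emph{Weak aggregation invariance} ($WAI$): If $i \succeq^g_{\A^{(\ell)}} j$ for all $\ell \in M$, then $i \succeq^g_{\mathbf{B}} j$.
\end{axiom}

In other words, the group strictly prefers $j$ to $i$ only if at least one member does.

\begin{axiom}
\emph{Aggregation invariance} ($AI$): $WAI$ holds, and $i \succ^g_{\mathbf{B}} j$ whenever $i \succeq^g_{\A^{(\ell)}} j$ for all $\ell \in M$ with at least one strict preference.
\end{axiom}

This is the axiom of \citet{Csato2017, Csato2018}, with $F$ in place of the geometric mean and with a single group size.

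\section{Implications of the axioms} \label{Sec4}

Throughout this section, $g$ satisfies $ANO$ and $RES$, and $(F,g)$ satisfies $WAI$. We use the logarithmic scale: matrices have entries $x_{ij} = \log a_{ij} = -x_{ji}$, and the rule consists of the functions $f_{ij}(x_1,\dots,x_m) = \log F_{ij}(e^{x_1},\dots,e^{x_m})$.

For distinct $i,j,k \in N$, the \emph{triad} $(a,b,c) \in \R^3$ on $(i,j,k)$ is the skew-symmetric $n \times n$ matrix with $x_{ij} = a$, $x_{jk} = b$, $x_{ki} = c$, and all other comparisons zero. Put $s(a,b,c) = 1$, $0$ or $-1$ according as $g$ gives $i \succ j$, $i \sim j$ or $j \succ i$ for this matrix. By $ANO$, the function $s$ does not depend on $(i,j,k)$. In particular, in the same matrix $j$ is compared with $k$ by $s(b,c,a)$, and $k$ with $i$ by $s(c,a,b)$. We call $(a,b,c)$ a \emph{tie} if $s(a,b,c) = 0$. Since $f_{ij}(0,\dots,0) = 0$ for every pair, an aggregate of triads on $(i,j,k)$ is again a triad on $(i,j,k)$. By $WAI$, an aggregate of ties is a tie.

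\begin{lemma} \label{Lemma41}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $(t,t,t)$ and $(0,t,-t)$ are ties for every $t \in \R$.
\item If $(a,b,c)$ is a tie, then $s(a',b,c) = \sgn(a'-a)$. Hence the first coordinate of a tie is determined by the other two, and $s(a,t,t) = \sgn(a-t)$.
\item If $x \neq t$, then at least one of $s(t,t,x)$ and $s(t,x,t)$ equals $\sgn(t-x)$.
\item For $\mathbf{x} \in \R^m$, the triple $(f_{ij}(\mathbf{x}), f_{jk}(\mathbf{x}), f_{ki}(\mathbf{x}))$ and its cyclic shifts are ties.
\item Each $f_{ij}$ is nondecreasing. Under $AI$, it is strictly increasing in each variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The triad $(t,t,t)$ is unchanged by a cyclic permutation of $i,j,k$, so a strict preference would create a cycle. The triad $(0,t,-t)$ is unchanged by the exchange of $i$ and $j$.

(ii) Apply $RES$ to $(i,j)$ and to $(j,i)$.

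(iii) In the triad $(x,t,t)$, the signs around the cycle are $\sgn(x-t)$, $s(t,t,x)$ and $s(t,x,t)$. The first is nonzero, so by transitivity one of the others is opposite to it.

(iv) Let decision maker $\ell$ report $(x_\ell,x_\ell,x_\ell)$.

(v) If $\mathbf{x}' \geq \mathbf{x}$, let $\ell$ report $(x'_\ell,x_\ell,x_\ell)$. Then $s(f_{ij}(\mathbf{x}'), f_{jk}(\mathbf{x}), f_{ki}(\mathbf{x})) \geq 0$, strictly if $AI$ holds and $\mathbf{x}' \neq \mathbf{x}$. Now use (iv) and (ii).
\end{proof}

For $S \subseteq M$, let $F^S$ be the two-person rule obtained when the members of $S$ report one matrix and all others report a second one. It inherits $WAI$. It also inherits $AI$ if $\emptyset \neq S \neq M$.

Fix $S$ and $(i,j,k)$. Let $f_1,f_2,f_3: \R^2 \to \R$ be the functions that $F^S$ applies to the entries $ij$, $jk$ and $ki$. The aggregate of two triads is
\[
(a,b,c) * (a',b',c') = \bigl( f_1(a,a'),\, f_2(b,b'),\, f_3(c,c') \bigr).
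\]
The cyclic shifts of $(f_1,f_2,f_3)$ belong to $(j,k,i)$ and $(k,i,j)$, with the same function $s$. Hence every argument below remains valid after a cyclic shift of the indices. Writing composition as juxtaposition, define for $r = 1,2,3$
\begin{align*}
\alpha_r(x) &= f_r(x,0), & \beta_r(x) &= f_r(0,x), & \theta_r &= \alpha_r\beta_r, \\
\kappa_r(x,y) &= f_r(\beta_r x, \alpha_r y), & \delta_r(x) &= \kappa_r(x,x), & \psi_r &= \theta_r\delta_r,
\end{align*}
and $h_r(x,y) = \kappa_r(\theta_r x, \theta_r y)$. All these functions are nondecreasing and vanish at the origin.

\begin{lemma} \label{Lemma42}
The following statements and their cyclic shifts hold.
\begin{enumerate}[label=(\roman*)]
\item $\kappa_1(x,-x) = 0$ and $\alpha_1\beta_1 = \beta_1\alpha_1$.
\item $(h_1(x,y), \psi_2 x, \psi_3 y)$ is a tie, $h_1(x,y) = h_1(y,x)$, and $h_1(x,x) = \psi_1 x$.
\item $s(a,b,c) \geq 0$ implies $h_1(a,a) \geq h_1(b,c)$, and $s(a,b,c) \leq 0$ implies $h_1(a,a) \leq h_1(b,c)$.
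\item If $\psi_1 x = \psi_1 x'$, then $\psi_r x = \psi_r x'$ for all $r$, and $h_1(x,y) = h_1(x',y)$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $f_r(t,t) = t$, we have
\begin{align*}
\bigl[ (0,x,-x) * (x,x,x) \bigr] * \bigl[ (-x,-x,-x) * (0,-x,x) \bigr] &= \bigl( \kappa_1(x,-x),\, b,\, c \bigr), \\
(0,x,-x) * (0,-x,x) &= (0,\, b,\, c),
\end{align*}
where $b = f_2(x,-x)$ and $c = f_3(-x,x)$. Both triples are ties, so $\kappa_1(x,-x) = 0$. By cyclic shifts, $\kappa_r(x,-x) = 0$ for all $r$ and $x$.

Let $\mathbf{0} = (0,0,0)$ and $U \diamond V = (\mathbf{0} * U) * (V * \mathbf{0})$. This operation preserves ties and acts by $\kappa_r$ in coordinate $r$. Therefore
\[
(x,x,x) \diamond (0,x,-x) = (\alpha_1\beta_1 x, \delta_2 x, 0) \quad \text{and} \quad (0,x,-x) \diamond (x,x,x) = (\beta_1\alpha_1 x, \delta_2 x, 0)
\]
are ties, and $\alpha_1\beta_1 = \beta_1\alpha_1$. It follows that $\kappa_r(x,0) = \kappa_r(0,x) = \theta_r x$ for all $r$.

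(ii) We have just seen that $U = (\theta_1 x, \delta_2 x, 0)$ is a tie. So is $V = (y,y,y) \diamond (0,-y,y) = (\theta_1 y, 0, \delta_3 y)$. Hence
\[
U \diamond V = (h_1(x,y), \psi_2 x, \psi_3 y) \quad \text{and} \quad V \diamond U = (h_1(y,x), \psi_2 x, \psi_3 y)
\]
are ties, and $h_1$ is symmetric. For any $W = (a,b,c)$,
\begin{equation} \label{EqPsi}
(W \diamond W) \diamond \mathbf{0} = (\psi_1 a, \psi_2 b, \psi_3 c).
\end{equation}
Thus $(\psi_1 x,\psi_2 x,\psi_3 x)$ is a tie, which gives $h_1(x,x) = \psi_1 x$.

(iii) By (ii) and Lemma~\ref{Lemma41}(ii),
\begin{equation} \label{EqSign}
s(\psi_1 a, \psi_2 b, \psi_3 c) = \sgn\bigl( h_1(a,a) - h_1(b,c) \bigr).
\end{equation}
Apply $WAI$ to \eqref{EqPsi}.

(iv) If $\psi_2 x = \psi_2 x'$, the ties in (ii) give $h_1(x,y) = h_1(x',y)$ for all $y$. By symmetry, $h_1(x,x) = h_1(x',x) = h_1(x,x') = h_1(x',x')$, that is, $\psi_1 x = \psi_1 x'$. This implication and its cyclic shifts prove the claim.
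\end{proof}

The next lemma is a known result on functional equations. It is due to \citet{Aczel1948} for continuous $f$, to \citet{BuraiKissSzokol2021} for symmetric $f$, and to \citet{KissOkamura2026} in general. A proof is included for completeness. The use of uncountably many disjoint intervals comes from \citet{BuraiKissSzokol2021}.

\begin{lemma} \label{Lemma43}
Let $f: \R^2 \to \R$ be strictly increasing in each variable and satisfy $f(x,x) = x$ and the bisymmetry equation $f(f(x,y),f(z,t)) = f(f(x,z),f(y,t))$. Then there are a number $0 < \mu < 1$ and a continuous, strictly increasing $\varphi: \R \to \R$ with $\varphi(0) = 0$ such that
\begin{equation} \label{EqMean}
\varphi(f(x,y)) = \mu\varphi(x) + (1-\mu)\varphi(y).
\end{equation}
\end{lemma}

\begin{proof}
Two operations \emph{commute} if applying one to the rows of an array and then the other to the results is the same as proceeding in the opposite order with the columns. By assumption, $f$ commutes with itself and with the constant $0$. By induction, any two operations composed from $f$ and $0$ commute.

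The operation $\kappa(x,y) = f(f(0,x),f(y,0))$ is therefore bisymmetric. It is also strictly increasing, and symmetric by the bisymmetry of $f$. Define $K_p: \R^{2^p} \to \R$ by $K_0(x) = x$ and $K_{p+1}(\mathbf{v},\mathbf{v}') = \kappa(K_p(\mathbf{v}),K_p(\mathbf{v}'))$. Each $K_p$ is symmetric. Indeed, for $p \geq 2$ it is invariant under permutations within each half by induction, and under the exchange of the two middle quarters by bisymmetry, and these generate all permutations.

Compare two finite multisets of reals by padding both with zeros to a common size $2^p$ and comparing the values of $K_p$. Since $\kappa$ is strictly increasing, the result does not depend on $p$, and does not change if the same multiset is added to both. The indifference classes thus form a totally ordered cancellative commutative monoid. Let $G$ be its totally ordered group of differences, and let $[x] \in G$ be the class of $\{x\}$. The map $x \mapsto [x]$ is strictly increasing, and $[0] = 0$.

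The maps $f(\cdot,0)$ and $f(0,\cdot)$ are strictly increasing, fix $0$ and commute with each $K_p$. So they induce order-preserving endomorphisms $\hat\alpha$ and $\hat\beta$ of $G$. From
\[
\kappa(f(x,0),f(0,y)) = f(\kappa(x,0),\kappa(0,y)) = f(\kappa(x,0),\kappa(y,0)) = \kappa(f(x,y),0)
\]
we get $[f(x,y)] = \hat\alpha[x] + \hat\beta[y]$. Taking $x = y$ shows that $\hat\alpha + \hat\beta$ is the identity.

Fix $T \geq 1$, and put $I = [-T,T]$ and $e = [T] - [-T]$. Let $G_T$ be the subgroup of elements whose absolute value is at most a multiple of $e$. Consider H\"older's homomorphism $\pi(z) = \sup\{p/q : p,q \in \mathbb{Z},\ q > 0,\ pe \leq qz\}$ on $G_T$. It is nondecreasing, $\pi(e) = 1$, and every nondecreasing homomorphism $G_T \to \R$ is a multiple of it. As $0 \leq \hat\alpha z \leq z$ for $z \geq 0$, the map $\hat\alpha$ preserves $G_T$, and $\pi\hat\alpha = \mu\pi$ for some $0 \leq \mu \leq 1$. Hence $\varphi(x) = \pi[x]$ is nondecreasing, nonconstant and satisfies \eqref{EqMean} on $I$.

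If $\mu = 0$, then $\varphi$ is constant on $[f(-T,y),f(T,y)]$, which is a neighbourhood of $y$ in $I$, for each $y \in I$. This is impossible because $I$ is connected. Similarly, $\mu \neq 1$. By \eqref{EqMean}, the closure of $\varphi(I)$ has no gaps, so $\varphi$ is continuous. Suppose that $\varphi(x) = \varphi(x')$ with $x < x'$. Then $\varphi$ is constant on each nondegenerate interval $[f(x,y),f(x',y)]$, and the constant takes uncountably many values as $y$ varies. This gives uncountably many disjoint intervals, a contradiction. So $\varphi$ is strictly increasing.

Finally, normalize by $\varphi(1) = 1$. The functions obtained for different $T$ then agree by the uniqueness of $\pi$, and they define $\varphi$ on $\R$.
\end{proof}

\begin{lemma} \label{Lemma44}
Suppose that $f_1,f_2,f_3$ are strictly increasing in each variable. Then they are equal to one function $f$, which satisfies \eqref{EqMean} with $0 < \mu < 1$ and an odd, continuous, strictly increasing $\varphi$. If, in addition, $AI$ or $CON$ holds, then
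\begin{equation} \label{EqTriad}
s(a,b,c) = \sgn\bigl( 2\varphi(a) - \varphi(b) - \varphi(c) \bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $h = h_1$ is strictly increasing in each variable. By Lemma~\ref{Lemma42}(iii),
\begin{equation} \label{EqTie}
h(a,a) = h(b,c) \quad \text{for every tie } (a,b,c).
\end{equation}
So a tie whose first coordinate is the largest has three equal coordinates. Lemma~\ref{Lemma41}(iv) now gives $f_1 = f_2 = f_3 = f$. Both $(0,f(x,y),f(-x,-y))$ and $(0,f(x,y),-f(x,y))$ are ties, hence $f$ is odd by \eqref{EqTie}.

To prove bisymmetry, define for $\mathbf{v} \in \R^4$
\[
Q(\mathbf{v}) = f(f(v_1,v_2),f(v_3,v_4)), \qquad Q'(\mathbf{v}) = f(f(v_1,v_3),f(v_2,v_4)),
\]
and $D(\mathbf{v}) = \sgn(Q(\mathbf{v}) - Q'(\mathbf{v}))$. The function $D$ is odd. It vanishes on the coordinate axes because $\alpha_1\beta_1 = \beta_1\alpha_1$. Choose a coordinate. Let $\mathbf{v}^0$ and $\mathbf{v}^-$ be obtained from $\mathbf{v}$ by replacing the \emph{other} three coordinates with zeros and with their negatives, respectively. Each $(v^0_p,v_p,v^-_p)$ is a tie by Lemma~\ref{Lemma41}(i). Aggregating these four ties by $Q$ and by $Q'$, and using $Q(\mathbf{v}^0) = Q'(\mathbf{v}^0)$ in \eqref{EqTie}, we obtain
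\[
h(Q(\mathbf{v}),Q(\mathbf{v}^-)) = h(Q'(\mathbf{v}),Q'(\mathbf{v}^-)).
\]
Hence $D(\mathbf{v}) = -D(\mathbf{v}^-) = D(-\mathbf{v}^-)$. In other words, $D$ does not change when the sign of the chosen coordinate is reversed. Reversing all four signs in turn gives $D(\mathbf{v}) = D(-\mathbf{v}) = -D(\mathbf{v})$, so $D = 0$.

Lemma~\ref{Lemma43} yields \eqref{EqMean}. Then $\varphi(\kappa_1(x,y)) = \mu(1-\mu)(\varphi(x) + \varphi(y))$, so $\varphi$ is odd by Lemma~\ref{Lemma42}(i). Moreover, $\varphi(h(x,y)) = \mu^2(1-\mu)^2(\varphi(x) + \varphi(y))$. Under $AI$, the operation \eqref{EqPsi} preserves $s$, and \eqref{EqTriad} follows from \eqref{EqSign}. Under $CON$, Lemma~\ref{Lemma42}(iii) gives \eqref{EqTriad} when its right-hand side is nonzero, and the remaining case follows by perturbing $a$ in both directions.
\end{proof}

Under $AI$, the hypothesis of Lemma~\ref{Lemma44} holds whenever $\emptyset \neq S \neq M$. Under $CON$, it can fail in only one way.

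\begin{lemma} \label{Lemma45}
If $CON$ holds, then either $f_1,f_2,f_3$ are the same coordinate projection, or all of them are strictly increasing in each variable.
\end{lemma}

\begin{proof}
By $CON$, the sets $\{s > 0\}$ and $\{s < 0\}$ are open. Steps I and II deal with a constant $\psi_1$, and steps III and IV with a nonconstant one.

\begin{enumerate}[label=\emph{\Roman*}.]
\item \emph{If $\psi_1$ is constant, then all $\alpha_r$ or all $\beta_r$ vanish identically.}

By Lemma~\ref{Lemma42}(iv), $\psi_r(1) = 0$ for all $r$. If $\alpha_r$ and $\beta_r$ were both positive on $(0,\infty)$, then $\delta_r(1) \geq \min\{\alpha_r(1),\beta_r(1)\} > 0$ and $\psi_r(1) > 0$. So for each $r$, one of them vanishes on some interval $[0,\varepsilon]$, $\varepsilon > 0$. Exchanging $S$ and its complement if necessary, we may assume that this happens to $\alpha_r$ for two indices. By Lemma~\ref{Lemma41}(iv) and (ii), it happens for the third one, too. Thus the interval $O = \{x : \alpha_1 x = \alpha_2 x = \alpha_3 x = 0\}$ contains $0$ and a positive number. We claim that
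\begin{equation} \label{EqO}
a,b \in O,\ x \notin O \quad \Longrightarrow \quad -\sgn x \in \{ s(a,b,x),\, s(a,x,b) \}.
\end{equation}
Choose $r$ with $z = \alpha_r x \neq 0$, so that $\sgn z = \sgn x$. Aggregation with $\mathbf{0}$, under a suitable cyclic shift in each case, turns the two triples into $(0,0,z)$ and $(0,z,0)$. One of these has sign $-\sgn z$ by Lemma~\ref{Lemma41}(iii), and $WAI$ gives \eqref{EqO}.

Taking $a = 0$ and $x = -b$ in \eqref{EqO} shows that $O = -O$. Suppose that $q = \sup O$ is finite. Both $s(q,-q,q)$ and $s(q,q,-q)$ are positive by Lemma~\ref{Lemma41}(i) and (ii). Hence $s(a,-a,x)$ and $s(a,x,-a)$ are positive for $a < q < x$ close to $q$, contrary to \eqref{EqO}. So $O = \R$.

\item \emph{If all $\alpha_r$ vanish identically, then $f_r(x,y) = y$ for all $r,x,y$.} (The case of the $\beta_r$ is symmetric.)

Let $Z = \{y : f_r(x,y) = y \text{ for all } r \text{ and } x\}$. Then $0 \in Z$. If $(a,b,c)$ is a tie and $b \in Z$, then
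\begin{align*}
(x,x,x) * (a,b,c) &= (f_1(x,a),\, b,\, f_3(x,c)), \\
(0,-x,x) * (a,b,c) &= (f_1(0,a),\, b,\, f_3(x,c))
\end{align*}
are ties. So $f_1(x,a)$ does not depend on $x$, and equals $f_1(a,a) = a$. By cyclic shifts, $a \in Z$. The same conclusion holds if $c \in Z$, by using $(0,x,-x)$ in the second line.

Fix $t \in \R$. By Lemma~\ref{Lemma41}(iii) and $CON$, there is an open interval $I \ni t$ such that, for all $a,b \in I$, one of $s(a,b,t+1)$ and $s(a,t+1,b)$ is negative, and one of $s(a,b,t-1)$ and $s(a,t-1,b)$ is positive. Let $b \in I \cap Z$ and $a \in I \setminus \{b\}$. Since $s(a,b,b) \neq 0$, one of the functions $s(a,b,\cdot)$ and $s(a,\cdot,b)$ takes both signs. It has a zero because $\R$ is connected, so $a \in Z$. Thus every point has a neighbourhood that is either contained in $Z$ or disjoint from it. Consequently, $Z = \R$.

\item \emph{If $\psi_1$ is not constant, then all $\alpha_r$ and $\beta_r$ are strictly increasing.}

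Suppose that a level set $C = \{x : \psi_1 x = z\}$ is a nondegenerate interval. It has a finite endpoint. Assume that $q = \sup C < \infty$; the other case follows by reversing all inequalities. Choose $p \in C$ with $p < q$.

One of $s(q,q,p)$ and $s(q,p,q)$ is positive. By $CON$, there are $a \in C$ and $y > q$ such that $s(a,y,p)$ or $s(a,p,y)$ is positive. Lemma~\ref{Lemma42}(ii) and (iii) give $h_1(p,y) \leq \psi_1 a = z$. Next, one of $s(q,q,y)$ and $s(q,y,q)$ is negative. By $CON$, there are $a' > q$ and $p' \in C$ such that $s(a',p',y)$ or $s(a',y,p')$ is negative. Hence $h_1(p',y) \geq \psi_1 a' > z$. This contradicts Lemma~\ref{Lemma42}(iv).

So $\psi_1$, and with it every $\psi_r$, is injective. Since $\psi_r x = \kappa_r(\theta_r x,\theta_r x)$ and $\theta_r = \alpha_r\beta_r = \beta_r\alpha_r$, both $\alpha_r$ and $\beta_r$ are injective.

\item \emph{If all $\alpha_r$ and $\beta_r$ are strictly increasing, then so are all $f_r$ in each variable.}

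Suppose that $f_r(x,y) = f_r(x',y)$ with $x < x'$. By Lemma~\ref{Lemma41}(iii) and $CON$, there is an $a > x$ such that $s(U) < 0$ for $U = (a,x',x)$ or for $U = (a,x,x')$. In the first case, shift the indices so that $r = 2$, and let $V = (0,y,-y)$. In the second, shift them so that $r = 3$, and let $V = (0,-y,y)$. Then $U * V$ has the same last two coordinates as the tie $(x,x,x) * V$, and a larger first coordinate, $\alpha_1 a > \alpha_1 x$. So $s(U * V) > 0$, contrary to $WAI$. The second variable is treated in the same way, with $V * U$ and $\beta_1$. \qedhere
\end{enumerate}
\end{proof}

It remains to pass from two decision makers to $m$, and from triads to all matrices.

\begin{lemma} \label{Lemma46}
Assume $AI$ or $CON$. If $f_1,f_2,f_3$ are strictly increasing in each variable for some $S$ and some $(i,j,k)$, then $F = F^{u,\lambda}$ and $g = g^u$ for a generator $u$ and weights $\lambda$, at least two of which are positive.
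\end{lemma}

\begin{proof}
Take $\varphi$ and $\mu$ from Lemma~\ref{Lemma44}. Then $u(a) = \varphi(\log a)$ is a generator, and $J = \varphi(\R)$ is an open interval symmetric about $0$.

\begin{enumerate}[label=\emph{\Roman*}.]
\item \emph{The rule.} Equation \eqref{EqTriad} holds on every triple of alternatives. With Lemma~\ref{Lemma41}(iv), it gives $f_{ij} = f_{jk} = f_{ki}$ for all distinct $i,j,k$. Aggregating the ties $(0,x_\ell,-x_\ell)$ shows that this function is odd, so $f_{ji} = f_{ij}$ by reciprocity. Hence all the functions $f_{ij}$ coincide.

Define $L(\mathbf{y}) = \varphi(f_{12}(\varphi^{-1}(y_1),\dots,\varphi^{-1}(y_m)))$ on $J^m$. As ties are preserved, \eqref{EqTriad} gives Jensen's equation $L((\mathbf{y}+\mathbf{z})/2) = (L(\mathbf{y}) + L(\mathbf{z}))/2$. The function $L$ is nondecreasing, hence locally bounded, so it is affine. Since $L(t,\dots,t) = t$, we get $L(\mathbf{y}) = \sum_\ell \lambda_\ell y_\ell$ with nonnegative weights of sum $1$. At least two of them are positive because $\sum_{\ell \in S} \lambda_\ell = \mu \in (0,1)$.

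\item \emph{The method.} Represent $\A$ by the skew-symmetric matrix $\Y = [u(a_{ij})]$ with entries in $J$. On this scale, $F^S$ sends $(\Y,\Y')$ to $\mu\Y + (1-\mu)\Y'$. By $ANO$, it suffices to show that alternatives $1$ and $2$ are ranked according to the sign of $\Delta = \sum_k (y_{1k} - y_{2k})$.

For $k \geq 3$, let $\Y_k$ be the triad $(c_k,c_k,c_k)$ on $(1,2,k)$, where $c_k = (y_{2k} - y_{1k})/2$. Let $\mathbf{E}$ have entries $e_{12} = 1$, $e_{21} = -1$ and zeros elsewhere. Define $\Y_0$ by
\[
\Y = \Y_0 + \sum_{k \geq 3} \Y_k + \frac{\Delta}{2}\, \mathbf{E}.
\]
The entry $12$ of $\Y_0$ is zero, and its entries $1k$ and $2k$ both equal $(y_{1k} + y_{2k})/2$ for $k \geq 3$. So $\Y_0$ is unchanged by the exchange of $1$ and $2$. Consequently, $1 \sim 2$ at all multiples of $\Y_0,\Y_3,\dots,\Y_n$ whose entries lie in $J$.

Successive applications of $F^S$ to $n-1$ matrices produce their convex combination with certain fixed positive coefficients $\gamma_0,\gamma_3,\dots,\gamma_n$. For small $\varepsilon > 0$, apply this to the matrices $\varepsilon\Y_k/\gamma_k$. It follows that $1 \sim 2$ at $\varepsilon(\Y - \Delta\mathbf{E}/2)$. By $RES$, the ranking of $1$ and $2$ at $\varepsilon\Y$ is given by $\sgn\Delta$.

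Aggregating $\Y$ with the zero matrix $p$ times yields $\mu^p\Y$, to which the previous paragraph applies for large $p$. By $WAI$, $1 \succeq 2$ at $\Y$ implies $\Delta \geq 0$, and $2 \succeq 1$ at $\Y$ implies $\Delta \leq 0$. This settles the case $\Delta \neq 0$. Let $\Delta = 0$. Under $AI$, a strict preference at $\Y$ would persist at $\mu^p\Y$. Under $CON$, it would persist after a small change of $y_{12}$ in either direction. Both are impossible, so $1 \sim 2$. \qedhere
\end{enumerate}
\end{proof}

\section{Analysis of the row mean and eigenvector rankings} \label{Sec5}

\begin{proposition} \label{Prop51}
For every generator $u$, the method $g^u$ satisfies $ANO$, $RES$ and $CON$. The pair $(F^{u,\lambda},g^u)$ satisfies $WAI$, and it satisfies $AI$ if all weights are positive. Furthermore, $g^u = g^v$ if and only if $v$ is a positive multiple of $u$.
\end{proposition}

\begin{proof}
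The scores $R_i(\A) = \sum_k u(a_{ik})$ are continuous and independent of the labels. An increase of $a_{ij}$ raises $R_i$ and lowers $R_j$. The aggregate $\mathbf{B}$ satisfies $R_i(\mathbf{B}) = \sum_\ell \lambda_\ell R_i(\A^{(\ell)})$. These facts prove the first two claims.

If $g^u = g^v$, then the two methods have the same ties, so $2u(a) = u(b) + u(c)$ implies $2v(a) = v(b) + v(c)$. The increasing function $vu^{-1}$ thus satisfies Jensen's equation and fixes $0$, hence it is linear. The converse is clear.
\end{proof}

\begin{proposition} \label{Prop52}
The eigenvector ranking method satisfies $ANO$, $RES$ and $CON$. If $n \geq 4$, it differs from $g^u$ for every generator $u$.
\end{proposition}

\begin{proof}
$ANO$ and $CON$ follow from the uniqueness and continuity of the normalized Perron vector.

Responsiveness, which is not examined by \citet{Csato2018}, follows from a standard perturbation argument \citep[cf.][]{ElsnerJohnsonNeumann1982}. Let $\A$ and $\A'$ be as in $RES$, with Perron vectors $\mathbf{w},\mathbf{w}'$ and Perron eigenvalues $\nu,\nu'$. Put $\rho_k = w'_k/w_k$, and suppose that $\rho_i \leq \rho_j$. Then $\rho$ is maximal at some $k \neq i$. No entry of row $k$ has increased, so
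\[
\nu'\rho_k w_k = \sum_{p \in N} a'_{kp}\rho_p w_p \leq \rho_k \sum_{p \in N} a_{kp} w_p = \nu\rho_k w_k.
\]
Similarly, $\rho$ is minimal at an index other than $j$, which gives $\nu' \geq \nu$. So $\nu' = \nu$, and equality above forces $\rho$ to be constant. Row $i$ then gives $\nu' > \nu$, a contradiction. Hence $w'_i/w'_j > w_i/w_j$.

Let $n \geq 4$, $a_{12} = a_{23} = a_{31} = 2$, and let all other comparisons equal $1$. Every $g^u$ ties all alternatives. However, the first three row sums of $\A$ are $n + 1/2$ and the others are $n$, so the Perron vector is not constant.
\end{proof}

\section{A joint characterization of rules and methods} \label{Sec6}

Recall that $n \geq 3$, $m \geq 2$, and that aggregation rules are entrywise and respect unanimous entries (Definition~\ref{DefRule}).

\begin{theorem} \label{Theo61}
Let $F$ be an aggregation rule and $g$ an anonymous and responsive ranking method. The pair $(F,g)$ is aggregation invariant if and only if $F = F^{u,\lambda}$ and $g = g^u$ for a generator $u$ and positive weights $\lambda$. The weights are unique, and the generator is unique up to a positive factor.
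\end{theorem}

\begin{proof}
Sufficiency is contained in Proposition~\ref{Prop51}. Under $AI$, every $f_{ij}$ is strictly increasing in each variable by Lemma~\ref{Lemma41}(v). So Lemma~\ref{Lemma46} applies with $S = \{1\}$, and all weights are positive. By Proposition~\ref{Prop51}, $g$ determines $u$ up to a positive factor, and then $F$ determines $\lambda$.
\end{proof}

\begin{theorem} \label{Theo62}
Let $F$ be an aggregation rule and $g$ an anonymous, responsive and continuous ranking method. The pair $(F,g)$ is weakly aggregation invariant if and only if
\begin{enumerate}[label=(\alph*)]
\item $F$ is a dictatorship; or
\item $F = F^{u,\lambda}$ and $g = g^u$ for a generator $u$ and weights $\lambda$, at least two of which are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
A dictatorship satisfies $WAI$ with any method, and case (b) is covered by Proposition~\ref{Prop51}.

Assume that $WAI$ holds and (b) fails. By Lemmata~\ref{Lemma45} and \ref{Lemma46}, for every $S \subseteq M$ and all distinct $i,j,k$, the rule $F^S$ applies the same projection to the entries $ij$, $jk$ and $ki$. By reciprocity, it applies this projection to $ji$, too. Hence $F^S$ always returns its first matrix, or always returns its second. Call $S$ \emph{decisive} in the former case. Exactly one of $S$ and $M \setminus S$ is decisive, and $M$ is decisive.

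Let $S$ be a minimal decisive set. It is nonempty. Suppose that it can be split into nonempty sets $S_1$ and $S_2$. Then $M \setminus S_1$ and $M \setminus S_2$ are decisive. On the logarithmic scale, let the members of $S_1$, $S_2$ and $M \setminus S$ report the ties
\[
(0,1,-1), \qquad (0,-1,1) \qquad \text{and} \qquad (1,1,1),
\]
respectively. The three coordinates of the aggregate are decided by $S$, $M \setminus S_2$ and $M \setminus S_1$. So the aggregate is $(0,1,1)$, which is not a tie, a contradiction.

Therefore $S = \{d\}$. Given $\mathbf{x} \in \R^m$, replace all coordinates except $x_d$ by $\min_\ell x_\ell$, and then by $\max_\ell x_\ell$. In both cases, $f_{ij}$ returns $x_d$. Since $f_{ij}$ is nondecreasing, $f_{ij}(\mathbf{x}) = x_d$.
\end{proof}

\begin{remark}
If $F$ is continuous, Theorem~\ref{Theo62} also holds with $WAI$ replaced by the usual weak Pareto principle, that is, the preservation of unanimous strict preferences. Cases (a) and (b) satisfy this principle. Conversely, it implies $WAI$: multiply every $a^{(\ell)}_{ij}$ by $1+\varepsilon$, apply $RES$, and let $\varepsilon \to 0$ using $CON$.
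\end{remark}

Any one of three familiar conditions now selects the logarithmic generator.

\begin{corollary} \label{Cor61}
Let $g$ be anonymous and responsive. Suppose that $(F,g)$ satisfies $AI$, or that $g$ is continuous, $(F,g)$ satisfies $WAI$ and $F$ is not a dictatorship. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $g$ is the row geometric mean ranking and $F$ is a weighted geometric mean;
\item $g$ satisfies $IRM$;
\item the aggregate of consistent matrices is always consistent;
\item every $F_{ij}$ is positively homogeneous of degree one.
\end{enumerate}
\end{corollary}

\begin{proof}
By the two theorems, $F = F^{u,\lambda}$ with at least two positive weights, and $g = g^u$. Put $\varphi(x) = u(e^x)$. Statement (i) clearly implies the others, and it holds if $\varphi$ is additive.

Assume (ii). Given $b,c \in \R$, choose $a$ with $2\varphi(a) = \varphi(b) + \varphi(c)$, and take the triad $(a,b,c)$ on $(1,2,3)$. Multiplying row $3$ of the corresponding pairwise comparison matrix by $e^b$ changes $(x_{23},x_{31})$ to $(0,b+c)$. Alternatives $1$ and $2$ remain tied, so $\varphi(b+c) = 2\varphi(a) = \varphi(b) + \varphi(c)$.

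Statement (iii) implies (iv): aggregate consistent matrices with $a^{(\ell)}_{12} = a_\ell$, $a^{(\ell)}_{23} = t$ and $a^{(\ell)}_{13} = ta_\ell$.

Assume (iv). For each $t \in \R$, the continuous map $y \mapsto \varphi(\varphi^{-1}(y) + t)$ commutes with a nontrivial weighted arithmetic mean, so it is affine. Thus $\varphi(x+t) = c(t)\varphi(x) + \varphi(t)$ for some $c(t)$. As $\varphi$ is odd, the choice $x = -t \neq 0$ gives $c(t) = 1$.
\end{proof}

The characterization of \citet{Csato2018} is the special case in which $F$ is assumed to be the unweighted geometric mean.

\begin{corollary} \label{Cor62}
Let $n \geq 4$ and let $g$ be the eigenvector ranking method. Then $(F,g)$ satisfies $WAI$ if and only if $F$ is a dictatorship, and no aggregation rule makes it satisfy $AI$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{Prop52} with Theorems~\ref{Theo61} and \ref{Theo62}.
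\end{proof}

The bound is sharp, since the eigenvector and row geometric mean rankings agree for $n = 3$ \citep{CrawfordWilliams1985}. We finally check the role of the assumptions on $g$.

\begin{proposition} \label{Prop61}
Neither $ANO$ nor $RES$ can be omitted from Theorem~\ref{Theo61} or Theorem~\ref{Theo62}. For $n = 3$ and $m = 2$, $CON$ cannot be omitted from Theorem~\ref{Theo62}.
\end{proposition}

\begin{proof}
Two examples of \citet{Csato2018} prove the first claim. A fixed strict ranking violates $ANO$, and the method that always ties all alternatives violates $RES$. Each satisfies the other of these two axioms, $CON$, and $AI$ with the geometric mean, but neither is of the form $g^u$.

For the second claim, use the logarithmic scale, where every $3 \times 3$ matrix is a triad. Call the open intervals $C = (1,2)$ and $-C$ \emph{blocks}. Let $\chi$ be an odd function on their union that maps each block increasingly onto $\R$. Let $\rho(x) = \pm 3/2$ on $\pm C$ and $\rho(x) = x$ elsewhere, and let $\eta(x) = \sgn(x)\max\{|x| - 2, 0\}$. For a function $\xi$, write $\Lambda_\xi(a,b,c) = 2\xi(a) - \xi(b) - \xi(c)$.

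If $a,b,c$ lie in one block, put $s = \sgn\Lambda_\chi$. Otherwise, let $s$ be the sign of the first nonzero number among $\Lambda_\eta$ and $\Lambda_\rho$; if both vanish, put $s = \pm 1$ for $a \in \pm C$, and $s = 0$ for other $a$.

The three signs around the cycle are all zero, or include both $1$ and $-1$. Indeed, within a block the three values of $\Lambda_\chi$ sum to zero. In any other nonconstant triple, a coordinate with the largest $\rho$ gets sign $1$, and one with the smallest gets $-1$. Since also $s(-a,-c,-b) = -s(a,b,c)$, the function $s$ defines an anonymous ranking method. It is responsive because, for fixed $b$ and $c$, the function $s(\cdot,b,c)$ is nondecreasing and has at most one zero.

Let $f(x,y) = y$ if $y$ is in no block. Otherwise, let $f(x,y)$ be the point of the block of $y$ with $\chi(f(x,y)) = \chi(y) + \eta(x)$. This function is odd and $f(y,y) = y$, so applying it to every entry gives an aggregation rule. If the coordinates of $V$ do not lie in one block, then $s(U * V) = s(V)$. If they do, then $\Lambda_\chi(U * V) = \Lambda_\chi(V) + \Lambda_\eta(U)$, and $s(U) \geq 0$ implies $\Lambda_\eta(U) \geq 0$. So $WAI$ holds. However, $f(x,0) = 0$ for all $x$, while $f(3,3/2) \neq 3/2$. Hence the rule is neither a dictatorship nor a weighted quasi-arithmetic mean.
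\end{proof}

\section{Discussion} \label{Sec7}

For anonymous and responsive methods, aggregation invariance ties the two stages of a group decision together. A single generator has to govern both the entrywise merging of judgements and the ranking, and the only other freedom lies in the weights of the decision makers. For continuous methods, Theorem~\ref{Theo62} marks the exact extent to which ratio judgements escape dictatorship in this model: they do so under the row quasi-arithmetic mean rankings, and under no others. In particular, with four or more alternatives, the group rank reversals of the eigenvector method cannot be removed by a better choice of mean.

Some questions remain. We do not know whether continuity can be omitted from Theorem~\ref{Theo62} when $n \geq 4$. Our proofs use the whole ratio scale, so judgements restricted to a finite scale call for a different argument. Incomplete matrices and rules that are not entrywise also lie outside the model. Finally, it would be useful to know whether a procedure that rarely violates consensus must be close to one of those characterized here.

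\end{document}
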